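\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Optimality of arbitrary order under noise:\\
the sharp noise floor and the sharp cost of sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computation of approximate minimizers of arbitrary order is considered for
smooth nonconvex functions of $n$ variables whose values and derivatives are
noisy. For intrinsic noise, with a separate level for each derivative and
arbitrary outliers, the best optimality that any randomized algorithm can reach
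in $N$ evaluations is determined up to constant factors, for all orders and
optimality radii at once. It is given by an explicit interpolation formula in
which $n$ and $N$ enter only through $n/\log N$, and a trust-region method
attains it as soon as $N$ is polynomially large. For unbiased noise of variance
$\sigma^2$, such as that of subsampling, the cost of an $\eps$-approximate
minimizer of order $q\ge3$ and radius proportional to $\eps$ is determined in
high dimension. It is $\Theta(\sigma^2n^q\eps^{-(3q+3-2p)})$ scalar evaluations
if derivatives up to order $p\in\{1,\dots,q\}$ can be sampled, and
$\Theta(\sigma^2n^{q+1}\eps^{-(3q+3)})$ if only function values can.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),
\end{equation}
in which $f$ is smooth and possibly nonconvex, and \emph{neither $f$ nor its
derivatives can be observed exactly}. Bellavia, Gurioli, Morini and Toint
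\cite{BGMT} proved that a stochastic trust-region method reaches an
$\eps$-approximate minimizer of any order $q$ in $O(\eps^{-(q+1)})$ expected
iterations, provided its estimates are accurate enough often enough. Their work
raises two questions. What can be reached when the noise is intrinsic, so that
this accuracy is unavailable? And what does the accuracy cost when it can be
obtained by sampling? Both are discussed in \cite{BGMT} for $q=1$ and for one
algorithm. We answer them for high orders and for all algorithms.

For the first question, let $\vt_j$ be the noise level of the $j$-th
derivative, let $\vt_{q+1}=1$ be the Lipschitz constant of the $q$-th, and put
$\nu=\max[1,n/\log N]$, where $N$ is the number of evaluations allowed. We show
that the attainable optimality is governed by the \emph{effective noise levels}
\begin{equation}\label{zeta}
\zeta_j=\min\Big[\,\vt_j,\ \min_{0\le i<j<k\le q+1}
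\big(\nu^{\frac{j-i}{2}}\vt_i\big)^{\frac{k-j}{k-i}}\,
\vt_k^{\frac{j-i}{k-i}}\Big],\qquad j=1,\dots,q.
\end{equation}
One can find a point at which the Taylor model of degree $j$ decreases by at most
a multiple of $\zeta_1\delta+\dots+\zeta_j\delta^j+\delta^{j+1}$ in the ball of
radius $\delta$, for all $j$ and $\delta$. No algorithm does better, up to
constants and the Taylor remainder $\delta^{j+1}$ (Theorem~\ref{floor}). For
$\nu=1$, \eqref{zeta} has the form of the Landau--Kolmogorov inequalities
\cite{Kol}. A limited budget adds a factor $\sqrt\nu$ for each differentiation
of the data, and none for integration.

For the second question, we count the real numbers that an algorithm reads, and
prove the matching bounds stated in the abstract (Theorem~\ref{cost}). It is
observed in \cite{BGMT} that derivatives need only be accurate along a few
directions, whose number does not depend on $n$. We show that for $q\ge3$
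finding these directions costs, in the worst case, as much as estimating the
whole tensor at every iteration.

Noisy oracles have been widely studied; see \cite{BCMS,SX,SB} and the survey
\cite{BCS}. Cao, Berahas and Scheinberg \cite{CBS} obtain the accuracies
$O(\vt_0^{1/2}+\vt_1)$ at first order and $O(\vt_0^{1/3}+\vt_1^{1/2}+\vt_2)$ at
second order for their trust-region methods. Guarantees of arbitrary order for
one deterministic method appear in \cite{BGMTdet}. The work closest to our first
result is that of Jin, Liu, Ge and Jordan \cite{JLGJ}. For second-order points
and function values alone, they find the tolerable noise for polynomial budgets
(up to logarithms) and for unlimited ones. They also give an algorithm for noisy
gradients. We borrow from them the use of Gaussian smoothing and the hiding of a
direction in a thin slab, a device also used for convex problems \cite{RL}.
Formula \eqref{zeta} covers every order, every combination of derivatives and
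all intermediate budgets, with no logarithmic gap.

Sample complexities at first and second order are analyzed in \cite{A23,A20}.
Third-order points were studied in \cite{AG}, and with subsampling by Lucchi and
Kohler \cite{LK}, whose tensor concentration inequality leads to batches
proportional to $n$. Our lower bound combines the chain of hidden directions of
\cite{CDHS} with the spiked tensor model of \cite{MR}. Orthogonalizing adaptive
queries and truncating likelihoods are ideas from the matrix case \cite{SER}.
Adaptive access to tensors is considered in \cite{KW} for few rounds of
adaptivity, and in \cite{TPCA} for order three and signal strengths of at least
$n^{1/4}$. We need full adaptivity, constant signal strength and resampled
noise, and give a separate argument.

As in \cite{BGMT}, only evaluations are counted. The subproblems are solved
globally, which is an idealization for $q>2$. Our method also uses the noise
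levels and a bound on the Lipschitz constants; the lower bounds hold for
algorithms that know them too.

Section~\ref{s:alg} describes the method and its derivative estimators.
Intrinsic noise is treated in Section~\ref{s:floor} and sampling in
Section~\ref{s:cost}. Section~\ref{s:concl} concludes.

\medskip\noindent
{\bf Basic notations.} For a tensor $S$ of order $j$, $\|S\|$ is the maximum of
$|S[d_1,\dots,d_j]|$ over unit vectors, which equals
$\max_{\|d\|=1}|S[d]^j|$ when $S$ is symmetric. The Frobenius norm and inner
product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The letters $c$ and
$C$ denote positive constants that may change from line to line. They depend
only on $q$ and, in Section~\ref{s:floor}, on the probability $\alpha$. We fix a
nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to
$0$ on $[2,\infty)$. Two standard facts are used. If $u$ is uniform on the unit
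sphere of an $n'$-dimensional subspace and $\|z\|\le1$, then
\begin{equation}\label{sphere}
\prob[\,|u^Tz|\ge\theta\,]\le2e^{-n'\theta^2/2}
\quad\mbox{and}\quad \E\,e^{n'(u^Tz)^2/4}\le2 .
\end{equation}
If $W$ is a tensor of order $q$ on $\R^n$ with independent standard normal
entries, then, by \cite{TS} and Gaussian concentration, there is $C_0=C_0(q)$
such that
\begin{equation}\label{gauss}
\prob[\,\|W\|>C_0\sqrt n\,]\le e^{-n}\quad\mbox{and}\quad \E\|W\|^2\le C_0^2n .
\end{equation}

\section{A trust-region method using estimated derivatives}\label{s:alg}

We start from $x_0=0$ and normalize \eqref{problem} as follows.
\begin{description}
\item[AS.1] $f$ is $q$ times continuously differentiable, and $\nabla^jf$ is
Lipschitz continuous with constant $1$ for $j=1,\dots,q$.
\item[AS.2] $f(x_0)-\inf f\le1$.
\end{description}
It follows that $\|\nabla^jf\|\le1$ for $2\le j\le q$, and that
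$\|\nabla f(x)\|\le\sqrt2$ whenever $f(x)\le f(x_0)$. The Taylor decrement and
the optimality measure of \cite{CGT,BGMT} are
\[
\Delta t_{f,j}(x,s)=-\sum_{\ell=1}^j\frac{\nabla^\ell f(x)[s]^\ell}{\ell!},
\qquad
\phi_{f,j}^\delta(x)=\max_{\|s\|\le\delta}\Delta t_{f,j}(x,s),
\qquad \delta\in(0,1].
\]
By AS.1,
\begin{equation}\label{taylor}
|f(x)-f(x+s)-\Delta t_{f,j}(x,s)|\le\frac{\|s\|^{j+1}}{(j+1)!}.
\end{equation}
The point $x$ is a \emph{$j$-th order $(\eps,\delta)$-approximate minimizer} if
\begin{equation}\label{approxmin}
\phi_{f,\ell}^\delta(x)\le\eps\,\frac{\delta^\ell}{\ell!}
\quad\mbox{for }\ell=1,\dots,j.
\end{equation}
From order three on, two extra variables suffice to force $\delta=O(\eps)$.

\begin{lemma}\label{hat}
There are $c_\circ>0$ and $f_\circ:\R^2\to[0,\infty)$, with $f_\circ(0)\le\frac12$
and derivatives of orders $2$ to $q+1$ bounded by $\frac12$, having the
following property. If $(x,x_\circ)$ is a third-order $(\eps,\delta)$-approximate
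minimizer of a function $g(x)+f_\circ(x_\circ)$, then $\delta\le\eps/c_\circ$.
\end{lemma}

\begin{proof}
Let $f_\circ=c_\circ(\|x_\circ\|^2-1)^2$ for $\|x_\circ\|\le2$. Extend it
smoothly and radially, with slope at least $c_\circ$, so that it is quadratic at
infinity. The bounds hold for small $c_\circ$. We may suppose that
$\eps<c_\circ$, and we use displacements of $x_\circ$ only. If
$\|x_\circ\|\ge2$, then \eqref{approxmin} fails for $\ell=1$. If
$\|x_\circ\|\le\frac12$, the Hessian has an eigenvalue at most $-3c_\circ$, and
it fails for $\ell=2$. Otherwise choose $s$ with $\|s\|=\delta$ and
$\|x_\circ+s\|=\|x_\circ\|$. The quartic $f_\circ$ takes the same value at both
points, so its decrement of degree three is $c_\circ\delta^4$. Hence
$c_\circ\delta^4\le\eps\delta^3/6$.
\end{proof}

An overbar marks a quantity computed from estimated derivatives. Given accuracies
$\beta_1,\dots,\beta_q>0$, we put
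\[
\Phi_j(\delta)=\sum_{\ell=1}^j\beta_\ell\delta^\ell+\frac{\delta^{j+1}}{(j+1)!}.
\]
The method selects a degree and a radius for which the predicted decrease
exceeds what the errors could explain.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 2.1: Trust region with estimated derivatives (TR$q$ED)}
\begin{description}
\item[Step 0: Initialization.] The accuracies $\beta_j$ and a radius
$\delta_{\min}\in(0,1]$ are given. Set $k=0$.
\item[Step 1: Estimation.] Compute symmetric tensors
$\overline{\nabla^jf}(x_k)$ for $j=1,\dots,q$.
\item[Step 2: Degree and radius.] Look for $j\le q$ and
$\delta\in[\delta_{\min},1]$ such that
$\overline\phi{}_{f,j}^{\,\delta}(x_k)>2\Phi_j(\delta)$. If there are none, or
if $k>(q+1)!\,\delta_{\min}^{-(q+1)}$, return $x_k$.
\item[Step 3: Step.] Let $s_k$ maximize $\overline{\Delta t}_{f,j}(x_k,s)$ over
$\|s\|\le\delta$. Set $x_{k+1}=x_k+s_k$, increase $k$ by one and return to Step~1.
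\end{description}}}

\begin{lemma}\label{alg}
Suppose that AS.1 and AS.2 hold and that
$\|\overline{\nabla^jf}(x_k)-\nabla^jf(x_k)\|\le\beta_j$ for all $j$ and $k$.
Then $f(x_k)$ decreases, at most $(q+1)!\,\delta_{\min}^{-(q+1)}$ steps are taken,
and the output satisfies $\phi_{f,j}^\delta(x)\le3\Phi_j(\delta)$ for all
$j\le q$ and $\delta\in[\delta_{\min},1]$.
\end{lemma}

\begin{proof}
For $\|s\|\le\delta$, the estimated decrement differs by at most
$\Phi_j(\delta)$ from the exact decrement and, by \eqref{taylor}, from the true
decrease. Each step therefore lowers $f$ by at least
$\Phi_j(\delta)\ge\delta_{\min}^{q+1}/(q+1)!$. By AS.2, the method stops because
no pair $(j,\delta)$ passes the test, and the bound follows.
\end{proof}

\subsection{Estimating one derivative from two others}

We now express $\nabla^jf$ through a lower derivative $\nabla^if$ and a higher
one $\nabla^kf$. Let $0\le i<j<k\le q+1$, $l=j-i$, $m=k-j$, $r>0$ and
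$\kappa\in[1,n]$. Fix a $C^\infty$ probability density $\psi$ supported in
$[-1,1]$ and define the weights
\[
\psi_l(t)=\sqrt{2\pi}\,e^{t^2/2}\,\frac{d^l}{dt^l}
\Big[\kappa^{-1/2}\psi\big(t/\sqrt\kappa\big)\Big].
\]
Let $g$ be a standard normal vector in $\R^n$, let $z=rg/\sqrt n$, and let $\tau$
be an independent sum of $m$ independent uniform variables on $[0,1]$. Given
estimates $G_i$ and $G_k$ of $\nabla^if$ and $\nabla^kf$, with $G_{q+1}=0$, we set
for each unit vector $d$
\begin{equation}\label{Z}
\begin{split}
Z(d)={}&\psi_l(g^Td)\sum_{a=1}^m(-1)^{a-1}\binom ma
\Big(\frac{-\sqrt n}{ar}\Big)^{l}\big(G_i(x+az)-G_i(x)\big)[d]^i\\
&+(-1)^m\,\psi_0(g^Td)\,G_k(x+\tau z)[z]^m[d]^j .
\end{split}
\end{equation}
The weights stretch the sampling distribution by $\sqrt\kappa$ along $d$. The
evaluation points do not depend on $d$, so one sample serves all directions.

\begin{lemma}\label{identity}
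Suppose that AS.1 holds, and let $Z_*(d)$ be \eqref{Z} computed with exact
derivatives. Then $\E Z_*(d)-\nabla^jf(x)[d]^j$ is zero if $k\le q$, and is at
most $Cr^m$ in absolute value if $k=q+1$. Moreover,
\begin{equation}\label{weights}
|\psi_0|,|\psi_l|\le Ce^{\kappa/2},\qquad
\E|\psi_l(g^Td)|\le C\kappa^{-l/2},\qquad
\E\big[\psi_0(g^Td)\|z\|^m\big]\le Cr^m .
\end{equation}
\end{lemma}

\begin{proof}
Weighting by $\psi_0$ gives $t=g^Td$ the density
$\kappa^{-1/2}\psi(t/\sqrt\kappa)$ and leaves the law of $g-td$ unchanged. Since
$t^2\le\kappa\le n$ on the support of the weights, \eqref{weights} follows.

Put $\varphi(a)=\nabla^jf(x+az)[d]^j$. Its $m$-th forward difference
$\Delta^m\varphi(0)$ satisfies
\[
\varphi(0)=\sum_{a=1}^m(-1)^{a-1}\binom ma\varphi(a)+(-1)^m\Delta^m\varphi(0).
\]
If $k\le q$, then $\Delta^m\varphi(0)=\E_\tau\nabla^kf(x+\tau z)[z]^m[d]^j$. If
$k=q+1$, then $|\Delta^m\varphi(0)|\le\|z\|^m$ by AS.1. Multiply the identity by
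$\psi_0(t)$, whose mean is one, and take expectations. For $a\ge1$, $l$
integrations by parts in $t$ give
\[
\E[\psi_0(t)\varphi(a)]
=\Big(\frac{-\sqrt n}{ar}\Big)^l\,\E\big[\psi_l(t)\nabla^if(x+az)[d]^i\big].
\]
Subtracting $\nabla^if(x)$ changes nothing, because $\E\psi_l(t)=0$.
\end{proof}

Directional estimates are turned into a tensor by medians of means
\cite{NY,LM}. Let $\mathcal D$ be a $\frac1{2j}$-net of the unit sphere with at
most $(1+4j)^n$ points. Given $B$ numbers for each $d\in\mathcal D$, their
\emph{median fit} is a symmetric tensor $\overline S$ that minimizes
$\max_{d\in\mathcal D}|\overline S[d]^j-{\rm median}(d)|$.

\begin{lemma}\label{median}
Let $S$ be a symmetric tensor of order $j$. If, for every $d\in\mathcal D$, more
than half of the $B$ numbers are within $\beta$ of $S[d]^j$, then
$\|\overline S-S\|\le4\beta$. If $B$ independent events of probability at least
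$\frac34$ are given for each $d$, then more than half of them occur for every
$d$, except with probability $(1+4j)^ne^{-B/8}$.
\end{lemma}

\begin{proof}
Both $S$ and $\overline S$ fit the medians within $\beta$. Approximating a
maximizing direction by a point of $\mathcal D$ gives
$\|\overline S-S\|\le2\beta+\frac12\|\overline S-S\|$. The second claim is
Hoeffding's inequality with a union bound.
\end{proof}

\section{The impact of intrinsic noise at arbitrary order}\label{s:floor}

As in \cite[Section 4.1]{BGMT}, a noise level is a quantile of the error. One
evaluation at $x$ returns symmetric tensors $G_0,\dots,G_q$.
\begin{description}
\item[AS.3] There are $\alpha>\frac12$ and $\vt_0,\dots,\vt_q\in(0,\infty]$ such
that, conditionally on the past,
$\prob[\,\|G_j-\nabla^jf(x)\|\le\vt_j\,]\ge\alpha$ for each $j$.
\end{description}
The errors may thus be biased, adversarial and occasionally unbounded. An
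unavailable derivative has $\vt_j=\infty$. For $j\ge2$ the zero tensor has error
at most one, so we may and do suppose that $\vt_2,\dots,\vt_q\le1=\vt_{q+1}$. Let
$\vt_{\min}$ be the least of $\vt_0,\dots,\vt_{q+1}$, and define $\zeta_j$ by
\eqref{zeta}. We exclude the case where the gradient is lost in the noise by
assuming that $\zeta_1\le1$. Then $\vt_{\min}\le\zeta_j\le1$ for all $j$.

\subsection{What can be estimated}

\begin{lemma}\label{estimate}
Suppose that AS.1--AS.3 hold, that $f(x)\le f(x_0)$ and that
$N\ge(2n/\vt_{\min})^{C_1}$ for a large enough constant $C_1$. Then $N^{3/4}$
evaluations suffice to ensure, with probability at least $1-N^{-2}$, that
$\|\overline{\nabla^jf}(x)-\nabla^jf(x)\|\le C\zeta_j$ for $j=1,\dots,q$.
\end{lemma}

\begin{proof}
Whenever a derivative of order $i$ is needed, evaluate it $C\log N$ times and
keep an answer lying within $2\vt_i$ of more than half of the answers. By the
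Azuma--Hoeffding inequality, more than half of the answers have error at most
$\vt_i$, except with probability $N^{-4}$. Such an answer then exists and has
error at most $3\vt_i$. This settles the case $\zeta_j=\vt_j$.

Otherwise let $(i,k)$ attain the minimum in \eqref{zeta}, and use \eqref{Z} with
\[
r=(\zeta_j/\vt_k)^{1/m}\in[\vt_{\min},\vt_{\min}^{-1}],\qquad
\kappa=\min[n,\tfrac12\log N].
\]
Then $n/\kappa\le2\nu$ and $\vt_i(\sqrt\nu/r)^l=\vt_kr^m=\zeta_j$. However the
errors of the retained answers are chosen,
\[
|Z(d)-Z_*(d)|\le U(d)=C\vt_i(\sqrt n/r)^l\,|\psi_l(g^Td)|
+C\vt_k\,\psi_0(g^Td)\|z\|^m,
\]
and $\E U(d)\le C\zeta_j$ by \eqref{weights}. We also have
$\|\nabla^if(x+az)-\nabla^if(x)\|\le C(\|z\|+\|z\|^2)$ and
$e^\kappa\le\sqrt N$. Hence $\E Z_*(d)^2\le\sqrt N\,(2n/\vt_{\min})^C$.

Average over a group of $\sqrt N(2n/\vt_{\min})^C$ independent draws of
$(g,\tau)$. By Lemma~\ref{identity} and the inequalities of Chebyshev and Markov,
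with probability at least $\frac34$ the average of $Z_*(d)$ is within $C\zeta_j$
of $\nabla^jf(x)[d]^j$ and that of $U(d)$ is at most $C\zeta_j$. This event
depends only on the draws, so it is independent from group to group. Now apply
Lemma~\ref{median} to the averages of $Z(d)$ over $B=Cn\log N$ groups. The number
of evaluations is at most $\sqrt N(\log N)^2(2n/\vt_{\min})^C\le N^{3/4}$, and the
failure probabilities add up to at most $N^{-2}$.
\end{proof}

\subsection{What can be hidden}

We next show that a descent of degree $\ell$ and size $\zeta_\ell$ can be
concealed by the noise throughout a slab.

\begin{lemma}\label{block}
Let $1\le\ell\le q$, $n'\ge2$ and $0<\theta\le\min[2,C/\sqrt\nu]$. There are
$r>0$, a function $F_0$ on $\R^{n'}$ and, for each unit vector $u$, a function
$H_u$ such that $F_u=F_0-H_u$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\nabla^kF_u\|\le C$ for $2\le k\le q+1$, and $F_u(0)-\inf F_u\le1$.
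\item[(b)] If $\|x\|\ge2r$ or $|u^Tx|<\theta r$, then
$\|\nabla^iH_u(x)\|\le C\vt_i$ for $0\le i\le q$.
\item[(c)] If $|u^Tx|\le\frac12\|x\|$, then, for all $\delta\in(0,1]$,
\[
F_u(x)-\min_{\|s\|\le\delta}F_u(x+s)+\delta^{q+1}\ge c\,\zeta_\ell\delta^\ell.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_\ell$ and $t=u^Tx$, and let
$r=\max_{\ell<k\le q+1}(\zeta/\vt_k)^{1/(k-\ell)}$. Using \eqref{zeta} with the
maximizing $k$, we obtain
\begin{equation}\label{admissible}
\zeta(\theta r)^{\ell-i}\le C\vt_i\quad(i\le\ell),\qquad
\zeta r^{\ell-k}\le\vt_k\quad(k\ge\ell).
\end{equation}
Put $\rho=\min[r,1]$ and $w=\max[\rho,\theta r]\le2r$. Put
$b=\zeta w^{\ell-2}$ if $\ell\ge2$, and $b=\zeta/\rho$ if $\ell=1$. Let $\Omega$ be
a nondecreasing $C^\infty$ function that vanishes on $(-\infty,\frac1{16}]$ and
has derivative one on $[\frac14,\infty)$. For a large constant $\Lambda$, define
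\[
F_0(x)=\Lambda b\rho^2\,\Omega(\|x\|^2/\rho^2),\qquad
H_u(x)=\zeta\,t^\ell\,\chi(t^2/w^2)\,\chi(\|x\|^2/r^2).
\]

(a) By \eqref{admissible} and the bounds $\zeta,\vt_2,\dots,\vt_{q+1}\le1$, we have
$\zeta w^{\ell-k}\le C$ for $2\le k\le q+1$. Thus
$\|\nabla^kH_u\|\le C\zeta w^{\ell-k}\le C$. Also
$\|\nabla^kF_0\|\le Cb\rho^{2-k}\le C$, because either $\rho=1$ and $b\le C$, or
$\rho\le w\le2\rho$. For $\|x\|\ge\rho/2$ we have
$|x^T\nabla H_u(x)|\le C\zeta\min[|t|,2w]^\ell\le Cb\|x\|^2$. We fix $\Lambda$ so that
\begin{equation}\label{radial}
x^T\nabla F_u(x)\ge2b\|x\|^2\quad\mbox{for }\|x\|\ge\rho/2.
\end{equation}
The minimum of $F_u$ is then attained in $\|x\|\le\rho/2$, and is at least
$-\zeta\ge-1$.

(b) If $\|x\|\ge2r$, then $H_u$ vanishes near $x$. If $|t|<\theta r$, the factor
$\chi(t^2/w^2)$ equals one near $x$. Leibniz's rule then bounds
$\|\nabla^iH_u(x)\|$ by $C\zeta(\theta r)^{\ell-i}$ for $i\le\ell$ and by
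$C\zeta r^{\ell-i}$ for $i\ge\ell$. Now use \eqref{admissible}.

(c) Since $\zeta\le\rho^{q+1-\ell}$, the term $\delta^{q+1}$ suffices when
$\delta>\rho/8$. Let $\delta\le\rho/8$. If $\|x\|\ge5\rho/8$, then by
\eqref{radial} a step of length $\delta$ towards the origin gains at least
$b\rho\delta\ge\zeta\delta^\ell$. In the remaining cases we stay in the ball of
radius $\rho$, where $H_u=\zeta t^\ell$, and we change $t$ by $\pm\delta/4$ without
changing $F_0$. If $\|x\|\le\rho/8$, we move along $u$, and $F_0$ remains zero.
Otherwise we rotate $x$ in the plane of $x$ and $u$. Then $|t|\le\frac34\|x\|$
throughout, so the displacement is shorter than $\delta$. For one of the two
signs, $t^\ell$ increases by at least $2(\delta/8)^\ell$.
\end{proof}

\subsection{The noise floor}

The two lemmas give our first main result.

\begin{theorem}\label{floor}
Let $q\ge1$, and define $\zeta_1,\dots,\zeta_q$ by \eqref{zeta}, with $\zeta_1\le1$.
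\begin{enumerate}
\item[(i)] Suppose that AS.1--AS.3 hold and that $N\ge(2n/\vt_{\min})^{C_1}$. Using
at most $N$ evaluations, the TR$q$ED algorithm returns, with probability at least
$1-1/N$, a point $x$ such that
\begin{equation}\label{upper}
\phi_{f,j}^\delta(x)\le C\Big(\sum_{\ell=1}^j\zeta_\ell\delta^\ell+\delta^{j+1}\Big)
\quad\mbox{for all }j\le q\mbox{ and }\delta\in(0,1].
\end{equation}
\item[(ii)] Let $n\ge C$ and $N\ge2$. For every randomized algorithm using at most
$N$ evaluations, there are a function and a deterministic oracle satisfying
AS.1--AS.3 for which, with probability at least $\frac34$, the output $x$ satisfies
\begin{equation}\label{lower}
\phi_{f,j}^\delta(x)+\delta^{j+1}\ge c\sum_{\ell=1}^j\zeta_\ell\delta^\ell
\quad\mbox{for all }j\le q\mbox{ and }\delta\in(0,1].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\beta_j=C\zeta_j$ and $\delta_{\min}=\zeta_1$, and use
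Lemma~\ref{estimate} in Step~1. That lemma applies as long as all earlier
estimates were accurate, since $f$ has then decreased. For large $C_1$ there are
at most $N^{1/4}$ iterations, so Lemma~\ref{alg} gives \eqref{upper} for
$\delta\ge\zeta_1$ with the stated cost and probability. The case $j=1$,
$\delta=\zeta_1$ yields $\|\nabla f(x)\|\le C\zeta_1$. For $\delta<\zeta_1$ it follows
that $\phi_{f,j}^\delta(x)\le C\zeta_1\delta+\delta^2\le C\zeta_1\delta$.

(ii) Split the variables into $q$ blocks $x^{(\ell)}$ of dimension
$n'=\lfloor(n-2)/q\rfloor$ and a block $x_\circ\in\R^2$, ignoring any that remain.
Let $\theta=\min[2,C\sqrt{\log N/n}\,]$. Apply Lemma~\ref{block} in block $\ell$,
with radius $r_\ell$ and an independent uniform unit vector $u_\ell$, and set
\[
f=f_\circ(x_\circ)+c_1\sum_{\ell=1}^qF^{(\ell)}_{u_\ell}(x^{(\ell)}),\qquad
f_0=f_\circ(x_\circ)+c_1\sum_{\ell=1}^qF^{(\ell)}_0(x^{(\ell)}).
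\]
For small $c_1$, $f$ satisfies AS.1 and AS.2. The oracle returns $\nabla^if_0(x)$
if this is within $\vt_i$ of $\nabla^if(x)$, and returns $\nabla^if(x)$ otherwise.

Run the algorithm with the answers $\nabla^if_0$. Its queries and its output are
then independent of the $u_\ell$. By \eqref{sphere}, every block of every query
satisfies the hypothesis of Lemma~\ref{block}(b), except with probability
$2qNe^{-n'\theta^2/8}\le\frac18$. (If $\theta=2$, that hypothesis always holds.)
Similarly, every block of the output satisfies the hypothesis of (c), except with
probability $2qe^{-n'/8}\le\frac18$. Outside these events and for small $c_1$, the
run coincides with the run on $f$, and \eqref{lower} follows from (c) and
\eqref{taylor}. Some fixed choice of the $u_\ell$ does at least as well as the
random one.
\end{proof}

\begin{corollary}\label{cor}
Let $\eps_j^*=\max_{\ell\le j}\zeta_\ell^{1/(j+1-\ell)}$. The point in
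Theorem~\ref{floor}(i) is a $j$-th order $(C\eps_j^*,\eps_j^*)$-approximate
minimizer for every $j\le q$. If the point in Theorem~\ref{floor}(ii) is a $j$-th
order $(\eps,\delta)$-approximate minimizer, then $\eps\ge c\,\eps_j^*$. Here
$\delta$ is arbitrary if $j\ne2$, and $\delta\le\eps$ if $j=2$.
\end{corollary}

\begin{proof}
For the first claim, put $\delta=\eps_j^*$ in \eqref{upper}. For the second we may
suppose that $\delta\le C\eps$. Indeed the radius is irrelevant for $j=1$, and
Lemma~\ref{hat} applies for $j\ge3$. Then \eqref{lower} gives
$c\,\zeta_\ell\delta^\ell\le C\eps\delta^j$, so that
$\zeta_\ell\le C\eps^{j+1-\ell}$ for all $\ell\le j$.
\end{proof}

\noindent
Several special cases are worth stating.
\begin{itemize}
\item For $q=1$, the best gradient norm is of order
$\min[\vt_1,\nu^{1/4}\vt_0^{1/2}]$. The degraded bound of \cite{BGMT} involves the
larger of the two noise levels, divided by the current trust-region radius when
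this is small.
\item For $q=2$, the floor is $\max[\zeta_1^{1/2},\zeta_2]$, where
\[
\zeta_1=\min\big[\vt_1,\ \nu^{1/4}(\vt_0\vt_2)^{1/2},\ \nu^{1/3}\vt_0^{2/3}\big],
\qquad
\zeta_2=\min\big[\vt_2,\ \nu^{1/4}\vt_1^{1/2},\ (\nu\vt_0)^{1/3}\big].
\]
A good Hessian can therefore lower even the first-order floor.
\item For finite levels and large $\nu$, $\zeta_j=\vt_j$. The terms
$\vt_1^{1/2}+\vt_2$ of \cite{CBS} are thus unavoidable in high dimension. The term
$\vt_0^{1/3}$ can be removed when the Lipschitz constants are known.
\item If only values ($i=0$) or only gradients ($i=1$) are available, then
$\eps_q^*=(\nu^{(q-i)/2}\vt_i)^{1/(q+1-i)}$ whenever this is at most one. For $q=2$
and $i=0$, the extreme values of $\nu$ give the two thresholds of \cite{JLGJ}. In
between, accuracy $\eps$ requires $\log N$ to be of order
$n(\vt_i/\eps^{q+1-i})^{2/(q-i)}$.
\item If all levels equal $\vt\le1$, then $\eps_q^*=\vt^{1/q}$ for every $n$ and $N$.
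\end{itemize}

\section{Worst-case evaluation complexity under subsampling}\label{s:cost}

Unbiased noise creates no floor, and the question becomes one of cost.
\begin{description}
\item[AS.4] For some $p\in\{0,\dots,q\}$, there are independent and identically
distributed $C^p$ functions $f(\cdot,\xi_1),f(\cdot,\xi_2),\dots$ such that, for all
$x$ and $i\le p$,
\[
\E\,\nabla^if(x,\xi)=\nabla^if(x),\qquad
\E\|\nabla^if(x,\xi)-\nabla^if(x)\|^2\le\sigma^2.
\]
\end{description}
Drawing the terms of a finite sum uniformly is an example. In a \emph{scalar
evaluation}, the algorithm chooses a point $x$, a new or previously used sample
$\xi_k$ and a linear functional. It receives the value of that functional on
$(f(x,\xi_k),\dots,\nabla^pf(x,\xi_k))$. A function value or a directional
derivative thus costs one scalar evaluation, and a gradient or a Hessian-vector
product costs $n$. Throughout this section,
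\begin{equation}\label{regime}
q\ge3,\qquad\eps\le c,\qquad n\ge\eps^{-(2q+4)},\qquad1\le\sigma\le n,
\end{equation}
and
\[
N_*=\sigma^2n^q\eps^{-(3q+3-2p)}\ \mbox{ if }p\ge1,\qquad
N_*=\sigma^2n^{q+1}\eps^{-(3q+3)}\ \mbox{ if }p=0.
\]

\subsection{Bounding the cost of the method}

\begin{lemma}\label{costupper}
Suppose that AS.1, AS.2 and AS.4 hold. With probability at least $\frac34$, the
TR$q$ED algorithm returns a $q$-th order $(\eps,\eps/3)$-approximate minimizer after
at most $CN_*$ scalar evaluations.
\end{lemma}

\begin{proof}
Take $\delta_{\min}=\eps/3$ and $\beta_j=c\,\eps^{q+1-j}$, with $c$ so small that
$3\Phi_j(\delta_{\min})\le\eps\delta_{\min}^j/j!$ for all $j$. By Lemma~\ref{alg},
it suffices to reach these accuracies, at any $x$ with $f(x)\le f(x_0)$, at cost
$CN_*\eps^{q+1}$ and with failure probability $e^{-n}$.

For $i\le p$, draw a new sample and independent vectors $h_1,\dots,h_i$ of random
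signs, and put
\[
G_i(y)=\nabla^if(y,\xi)[h_1,\dots,h_i]\ h_1\otimes\dots\otimes h_i .
\]
This unbiased estimate costs one scalar evaluation. For unit $d$ we have
$\E[(h^Td)^2hh^T]\preceq3I$, and tensors of order $i\ge1$ satisfy
$\|S\|_F^2\le n^{i-1}\|S\|^2$. Therefore
\[
\E\big(G_i(y)[d]^i\big)^2\le Cn^{i-1}\big(\sigma^2+\|\nabla^if(y)\|^2\big)
\qquad(i\ge1).
\]
For $j\le p$ we use $G_j(x)[d]^j$, whose second moment is at most
$Cn^{j-1}\sigma^2$. For $j>p$ we use \eqref{Z} with $i=p$, $k=q+1$, $\kappa=1$ and
$r$ a small multiple of $\eps$. By Lemma~\ref{identity}, its bias is at most
$\beta_j/8$ and its second moment is at most
$C(n/\eps^2)^{j-p}n^{\max[p-1,0]}\sigma^2$.

We average over groups whose size is $C\beta_j^{-2}$ times the bound on the second
moment, and apply Chebyshev's inequality and Lemma~\ref{median} with $B=Cn$. The
cost is $C\sigma^2n^j\eps^{-2(q+1-j)}$ for $j\le p$, and
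$C\sigma^2n^{j-p+\max[p,1]}\eps^{-2(q+1-p)}$ for $j>p$. Since $n\ge\eps^{-2}$, each
is at most $CN_*\eps^{q+1}$.
\end{proof}

\subsection{Bounding the cost of finding one direction}

The lower bound rests on the following estimate. Its constant $\lambda$ may be
arbitrarily large, so the direction $u$ remains hard to find even when it
dominates the tensor.

\begin{lemma}\label{spike}
Let $q\ge3$, $\lambda\ge1$ and $s,\theta>0$. Let $u$ be uniform on the unit sphere
of a subspace of $\R^n$ of dimension at least $n/2$. Let $W^{(0)},W^{(1)},\dots$ be
independent standard normal tensors of order $q$, independent of $u$, and put
\[
Y^{(k)}=\lambda\sqrt n\,u^{\otimes q}+W^{(0)}+sW^{(k)},\qquad k\ge1.
\]
A procedure makes $M$ measurements $\langle a,Y^{(k)}\rangle$, choosing $a$ and $k$
adaptively. After $t$ of them it names a vector $z_t$ with $\|z_t\|\le1$. Then
\[
\prob\Big[\max_{0\le t\le M}|u^Tz_t|\ge\theta\Big]
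\le C_\lambda\Big(\frac{M}{s^2n^q}\Big)^2+4(M+1)e^{-n\theta^4/36},
\]
where $C_\lambda$ depends only on $q$ and $\lambda$.
\end{lemma}

\begin{proof}
\emph{Reduction.} Fix the random seed of the procedure. We may suppose that each
$a$ has unit Frobenius norm and is orthogonal to those already used with the same
$k$; a redundant measurement is replaced by one of an unused sample. Write
$S=\lambda\sqrt n\,u^{\otimes q}$. A measurement is the inner product of
$(S+W^{(0)},W^{(1)},\dots)$ with the vector having $a$ in block $0$ and $sa$ in block
$k$. Orthonormalize these vectors in turn, obtaining $b_1,b_2,\dots$, and let $a_t$
be block $0$ of $b_t$. The answers are equivalent to
$y_t=\langle a_t,S\rangle+\gamma_t$. Here $a_t$ is determined by
$y_1,\dots,y_{t-1}$ and, given $S$, the $\gamma_t$ are independent standard normals.

The unit vector having $a$ in block $k$ alone is orthogonal to all earlier
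measurement vectors. Its inner product with $b_t$ is therefore at least
$s/\sqrt{1+s^2}$, so that $\|a_t\|_F\le1/s$. Viewing tensors as vectors, put
$\Gamma_t=\sum_{t'\le t}a_{t'}a_{t'}^T$. Then, for $t'<t$,
\begin{equation}\label{Gamma}
0\preceq\Gamma_t\preceq I,\qquad
\|\Gamma_t-\Gamma_{t'}\|_F^2\le{\rm tr}(\Gamma_t-\Gamma_{t'})\le(t-t')/s^2 .
\end{equation}

\emph{Two copies of the signal.} Let $\mu=(6eq\lambda^2)^{-q/(q-2)}$ and
$m_t(u)=\langle u^{\otimes q},\Gamma_tu^{\otimes q}\rangle$, and fix $t$. Let $\E_0$
denote expectation for the signal $S=0$. The likelihood ratio of the first $t$
answers for a signal $S$ is
\[
L(S)=\exp\Big(\sum_{t'\le t}y_{t'}\langle a_{t'},S\rangle
-\tfrac12\langle S,\Gamma_tS\rangle\Big).
\]
With $\pi$ the law of $u$, define
\[
\pi_t(du)=L(\lambda\sqrt n\,u^{\otimes q})\,{\bf 1}_{\{m_t(u)\le\mu\}}\,\pi(du),
\qquad \av{\Psi}=\E_0\iint\Psi\,\pi_t(du)\,\pi_t(du').
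\]
Put $Q=u^Tu'$ and $K=\langle u^{\otimes q},\Gamma_tu'^{\otimes q}\rangle$, so that
$|K|\le\mu$ in these integrals. For the signals $S,S'$ of $u,u'$ we have
$L(S)L(S')=L(S+S')e^{\lambda^2nK}$ and $\E_0L(S+S')=1$. Hence, by \eqref{sphere},
\begin{equation}\label{tilt}
\av{e^{-\lambda^2nK+nQ^2/8}}\le\iint e^{nQ^2/8}\,\pi(du)\,\pi(du')\le2 .
\end{equation}
With $B_k=\int u^{\otimes k}\pi_t(du)$, the first part of \eqref{Gamma} gives
\begin{equation}\label{psd}
\av{Q^k}=\E_0\|B_k\|_F^2,\qquad
0\le\av{K^j}=\E_0\langle B_{qj},\Gamma_t^{\otimes j}B_{qj}\rangle\le\av{Q^{qj}}.
\end{equation}
Let $X=\av{e^{nQ^2/16}}$, which is finite by \eqref{tilt}. Since
$|Q|^k\le(3k/n)^{k/2}e^{nQ^2/16}$, the number $\av{K^j}$ is at most
$(3qj/n)^{qj/2}X$. It is also at most $\mu^jX$. The geometric mean of these
bounds, with weights $2/q$ and $1-2/q$, gives
\[
\frac{(\lambda^2n)^j}{j!}\av{K^j}\le\big(3eq\lambda^2\mu^{1-2/q}\big)^jX=2^{-j}X .
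\]
This is the only place where $q\ge3$ is needed. Summing over $j\ge0$ yields
$\av{e^{\lambda^2nK}}\le2X$. By \eqref{tilt} and the Cauchy--Schwarz inequality,
$X^2\le4X$, and so $X\le4$. Consequently, if a tensor $A$ of order $k$ is determined
by $y_1,\dots,y_t$ and $\|A\|_F\le\beta$, then
\begin{equation}\label{key}
\E\big[A[u]^k\,{\bf 1}_{\{m_t\le\mu\}}\big]=\E_0\langle A,B_k\rangle
\le\beta\,\av{Q^k}^{1/2}\le2\beta\,(3k/n)^{k/4}.
\end{equation}

\emph{Removing the truncation.} The matrix $\Gamma_t$ is known at time $t-1$. Apply
\eqref{key} at that time to $A=(\Gamma_t-\Gamma_{t'})^{\otimes4}$, of order $8q$, and
use \eqref{Gamma}:
\begin{equation}\label{incr}
\E\big[(m_t-m_{t'})^4\,{\bf 1}_{\{m_{t-1}\le\mu\}}\big]
\le C\Big(\frac{t-t'}{s^2n^q}\Big)^2 .
\end{equation}
Choose $J$ with $M\le2^J<2M$. Suppose that $m_M>\mu$, and let $t_*$ be the first
time at which $m_t>\mu$. The interval $(0,t_*]$ is a disjoint union of dyadic
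intervals $(t',t]$, with at most one of each length $2^{J-h}$, and $m_{t-1}\le\mu$ for
each of them. Since $\sum_{h\ge0}2^{-h/8}<13$, one of them has
$m_t-m_{t'}>\mu2^{-h/8}/13$. There are at most $2^h$ intervals of length $2^{J-h}$, so
\eqref{incr} and Markov's inequality give
\[
\prob[m_M>\mu]\le\frac C{\mu^4}\sum_{h\ge0}2^h\,2^{h/2}
\Big(\frac{2^{-h}M}{s^2n^q}\Big)^2\le C_\lambda\Big(\frac M{s^2n^q}\Big)^2 .
\]
Finally, let $k$ be the largest even integer not exceeding $n\theta^4/9$; the lemma
is trivial if $k=0$. Then \eqref{key} with $A=z_t^{\otimes k}$ gives
\[
\prob[\,|u^Tz_t|\ge\theta,\ m_t\le\mu\,]\le2\cdot3^{-k/4}\le4e^{-n\theta^4/36}.
\]
A union bound over $t$ completes the proof.
\end{proof}

\subsection{A function with many degenerate saddle points}

We now build a function on which $T$ such directions must be found one after
another. It starts from a lattice of wells. The bottom of each well is flattened
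to order $q$, and a channel is opened from it in one hidden direction.

Let $q'=2\lceil q/2\rceil$, and fix $\eta>0$ with
$\eta2^{q/2}(1+\max|\chi'|)<\frac12$. We fix three $C^\infty$ functions of one
variable.
\begin{itemize}
\item The function $\omega$ satisfies $\omega(t)=\frac12\eta t^{q'/2}$ on
$[0,\frac14]$, $\omega(t)=\frac12t$ on $[1,\infty)$, and $\omega'>0$ on $(0,\infty)$.
\item The function $U$ is even. It satisfies $U(y)=\frac12y^2$ on $[0,2]$,
$U(y)=U(8)+\frac12(y-8)^2$ on $[6,10]$, $U'(y)=y$ for $y\ge11$, and $U(5)=-1$. Its
only positive critical points are $3$ and $8$, and $U''(3)<0$. Then
$V(y)=U(y)-\frac12y^2$ vanishes on $[-2,2]$ and is bounded, as are all its derivatives.
\item Let $g_0(y)=\omega(y^2)+V(y)-\eta\chi(y^2)y^q$. We have $g_0'<0$ on
$(0,\frac12]$ and on $[4,5]$, and $g_0>g_0(5)$ on $[0,5)$. There is therefore
$D\ge0$, supported in $[\frac13,5)$, such that $(g_0-D)'<0$ on $(0,5]$: let $g_0-D$
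fall steeply after $\frac13$ to just above $g_0(5)$, and then slowly until it
rejoins $g_0$. If $q$ is even, we replace $D(y)$ by $D(|y|)$.
\end{itemize}
Let $u_1,\dots,u_T$ be orthonormal vectors, let $W_1,\dots,W_T$ be tensors of order
$q$, and put $A_i=u_i^{\otimes q}+W_i/(\lambda\sqrt n)$. Let $\mathcal V$ be the set of
\emph{vertices} $v=\sum_jv_ju_j$ with all $v_j\in\{0,\pm8\}$ and at least one $v_j=0$.
Let $i(v)$ be the first index $j$ with $v_j=0$. For a large constant $R_0$, set
$R=R_0\sqrt T$ and define
\begin{align}
E_i(z)&=\omega(\|z\|^2)-\tfrac12\|z\|^2
-\chi\big(\|z\|^2-(u_i^Tz)^2\big)D(u_i^Tz)-\eta\chi(\|z\|^2)A_i[z]^q,\label{Ei}\\
F(x)&=\tfrac12\|x\|^2+\chi(\|x\|^2/R^2)\sum_{j=1}^TV(u_j^Tx)
+\sum_{v\in\mathcal V}E_{i(v)}(x-v).\label{F}
\end{align}
Let $I=[-5,5]$ for even $q$ and $I=[-2,5]$ for odd $q$. The term of the vertex $v$ is
supported in the cylinder
\[
\mathcal Z_v=\big\{v+yu_{i(v)}+z_\perp:\ y\in I,\ z_\perp\perp u_{i(v)},\
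\|z_\perp\|\le\tfrac32\big\}.
\]
In $\mathcal Z_v$ we have $|u_j^Tx|\le5$ if $v_j=0$, and $|u_j^Tx-v_j|\le\frac32$
otherwise. The cylinders are therefore disjoint, and they lie in $\|x\|<R$ when
$R_0>14$. We say that $x$ is \emph{blind to} $u_j$ if $\|x\|>2R$ or
$|u_j^Tx|<\frac14$. The next lemma is proved in the appendix.

\begin{lemma}\label{descent}
There are constants $R_0$, $c_0$ and $C_2$ such that the following statements hold
whenever $\lambda\ge C_2$ and $\|W_i\|\le C_0\sqrt n$ for all $i$.
\begin{enumerate}
\item[(a)] $\|\nabla^kF\|\le C_2$ for $2\le k\le q+1$, and $F(0)-\inf F\le C_2T$.
\item[(b)] Let $x$ be blind to $u_T$ and let $\delta\in(0,c_0]$. If $q$ is odd, suppose
also that $\lambda\delta^{q-1}\ge C_2$. Then
$\min_{\|d\|\le\delta}F(x+d)\le F(x)-c_0\delta^q$.
\end{enumerate}
\end{lemma}

This leads to our second main result.

\begin{theorem}\label{cost}
Suppose that \eqref{regime} holds.
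\begin{enumerate}
\item[(i)] Under AS.1, AS.2 and AS.4, $CN_*$ scalar evaluations suffice to find a
$q$-th order $(\eps,\eps/3)$-approximate minimizer with probability at least $\frac34$.
\item[(ii)] For every randomized algorithm using at most $cN_*$ scalar evaluations,
there is a problem satisfying AS.1, AS.2 and AS.4 for which, with probability at
least $\frac34$, the output is not a $q$-th order $(\eps,\delta)$-approximate minimizer
for any $\delta\in[\eps/3,1]$. If $q$ is even, this holds for all $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{costupper}. For (ii), we reserve two variables for $f_\circ$
and write $n$ for the number that remain.

\emph{The problem.} Let $r=K\eps$ for a large constant $K$, let
$T=\lfloor r^{-(q+1)}\rfloor\le n/2$, and put
\[
f(x,x_\circ)=c_1r^{q+1}F(x/r)+f_\circ(x_\circ),\qquad c_1=1/(2C_2).
\]
Choose the frame $u_1,\dots,u_T$ uniformly, and take independent standard normal
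tensors $W_i$. By \eqref{gauss}, all of them satisfy $\|W_i\|\le C_0\sqrt n$, except
with probability $Te^{-n}$. On that event, Lemma~\ref{descent}(a) gives AS.1 and AS.2.

Still on that event, let $(x,x_\circ)$ be an approximate minimizer with $\delta$ in
the stated range. Lemma~\ref{hat} gives $\delta\le\eps/c_\circ$. By \eqref{taylor}, $f$
then decreases by at most $(1+1/c_\circ)\eps\delta^q$ within distance $\delta$. Fix
$K>\max[1,\,1/(c_0c_\circ),\,(1+1/c_\circ)/(c_0c_1)]$ and $\lambda=C_2(3K)^{q-1}$. If
$x/r$ were blind to $u_T$, Lemma~\ref{descent}(b) with radius $\delta/r$ would give the
larger decrease $c_0c_1K\eps\delta^q$. It therefore suffices to show that the output
is blind to $u_T$. From now on, points are given in the variable $x/r$.

The sample $f(\cdot,\xi_k)$ is obtained by replacing each $W_i$ by $W_i+sW_i^{(k)}$,
with independent standard normal tensors $W_i^{(k)}$. It is unbiased. At most one
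vertex contributes at any point. By \eqref{gauss}, the error in the derivative of
order $j\ge1$ thus has mean square at most $Cs^2r^{2(q+1-j)}$. The error in the value
has mean square at most $Cs^2r^{2(q+1)}/n$, because $W[z]^q$ has variance
$\|z\|^{2q}$. Hence AS.4 holds with
\[
s=c\,\sigma r^{-(q+1-p)}\ \mbox{ if }p\ge1,\qquad
s=c\,\sigma\sqrt n\,r^{-(q+1)}\ \mbox{ if }p=0.
\]
Let $M=\lfloor c\,s^2n^q\rfloor$ and $\theta=1/(8R)$, so that $TM\ge cN_*$. By
\eqref{regime}, $\log M\le C\log n$ and $n\theta^4\ge c\,n^{1/(q+2)}$. For suitable
constants, the bound of Lemma~\ref{spike} is then at most $\frac1{100}$.

\emph{Stages.} Let $F_i$ be obtained from \eqref{F} by three deletions: the terms
$V(u_j^Tx)$ with $j\ge i$, the vertices having $v_j\ne0$ for some $j\ge i$, and the
term of $E_i$ containing $D$. If $x$ is blind to $u_i,\dots,u_T$, all the deleted terms
vanish near $x$. The same holds for the samples. Let $\mathcal A_i$ be the
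$\sigma$-algebra generated by all $u_j$, $W_j$ and $W_j^{(k)}$ with $j\le i$. Given
$\mathcal A_{i-1}$, a scalar evaluation of a sample of $F_i$ is a known number plus
one measurement of $\lambda\sqrt n\,u_i^{\otimes q}+W_i+sW_i^{(k)}$.

Fix the seed of the algorithm, treat its output as a final query, and suppose that
it makes fewer than $TM/2$ queries. We simulate it in stages $i=1,\dots,T$, answering
from $F_i$ during stage $i$. A stage ends when it has answered $M$ queries, or when
the pending query is not blind to $u_i$. In the second case we call the stage
\emph{short} and pass the query to the next stage.

The history at the start of stage $i$ is determined by $\mathcal A_{i-1}$. Given
$\mathcal A_{i-1}$, the vector $u_i$ is uniform on the unit sphere orthogonal to
$u_1,\dots,u_{i-1}$. Apply Lemma~\ref{spike}, taking $z_t=x/(2R)$ for the next query $x$
if $\|x\|\le2R$, and $z_t=0$ otherwise. It shows that stage $i$ is short with
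probability at most $\frac1{100}$. The stages can run out only if more than $T/2$ of
them are short. By Markov's inequality, this has probability at most $\frac1{50}$.

The queries answered in stage $i$ are determined by $\mathcal A_i$. By \eqref{sphere},
they are also blind to every $u_j$ with $j>i$, for all $i$, except with probability
$2T^2Me^{-n\theta^2/4}\le\frac1{100}$. Outside these events, the simulation is the true
run and its output is blind to $u_T$. Conditioning on the bounds
$\|W_i\|\le C_0\sqrt n$ and averaging over the $u_i$ and $W_i$ yields the required problem.
\end{proof}

For $q=3$, any method based on stochastic gradients thus needs at least
$c\,\sigma^2n^2\eps^{-10}$ of them, and $\Theta(\sigma^2n^4\eps^{-12})$ noisy function
values are necessary and sufficient. For $p=q$, the cost equals that of reading
$\sigma^2/\eps^2$ full tensors at each of $\eps^{-(q+1)}$ iterations. This equivalent
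batch size does not depend on $n$, and no sketching or variance reduction can lower
it under AS.4. At second order, by contrast, the number of stochastic
Hessian-vector products need only grow polylogarithmically with $n$ \cite{A20}.

\section{Conclusions and perspectives}\label{s:concl}

We have determined the optimality attainable under intrinsic noise, for every
order and every combination of noise levels. We have also determined the cost of
high-order optimality under unbiased noise in high dimension. One trust-region
method attains both bounds.

Some questions remain open. Theorem~\ref{floor}(i) needs a polynomially large budget
and known noise levels. Theorem~\ref{cost} does not cover moderate dimensions, nor
radii much smaller than $\eps$ when $q$ is odd. Its lower bound also uses samples
whose $q$-th derivatives are not Lipschitz continuous uniformly in $\eps$, so smoother
samples may allow a lower cost.

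\section*{Appendix: additional proofs}

\begin{proof}[Proof of Lemma~\ref{descent}]
(a) The sum $\sum_jV(u_j^Tx)$ is $O(T)$ and its gradient is $O(\sqrt T)$. Its higher
derivatives are $O(1)$, since they are diagonal in an orthonormal family. The $k$-th
derivative of $\chi(\|x\|^2/R^2)$ is $O(R^{-k})$. For $\lambda\ge1$, the terms
$E_{i(v)}$ have disjoint supports and derivatives of orders $0$ to $q+1$ that are
$O(1)$. Leibniz's rule now gives the derivative bounds. Also $F(0)=0$ and $F\ge-CT$.

(b) By (a) and Taylor's theorem, the claim holds at any point where
$\|\nabla F\|\ge c$, or where $\nabla^2F$ has an eigenvalue at most $-c$. Write
$y_j=u_j^Tx$, and let $\rho\le\frac1{12}$ be a small constant.

\emph{Case 1: $\|x\|\ge R$.} Here $\|\nabla F(x)\|\ge R-C\sqrt T-CT/R\ge1$ for large $R_0$.

\emph{Case 2: $\|x\|<R$ and $x$ lies in no cylinder.} Near $x$ we have
$F=\frac12\|x_\perp\|^2+\sum_jU(y_j)$, where $x_\perp$ is the component of $x$ orthogonal
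to all the $u_j$. By the choice of $U$, every real $y$ satisfies either $U''(y)\le-c$
or $|U'(y)|\ge c\,{\rm dist}(y,\{0,\pm8\})$. If some $y_j$ is of the first kind, we are
done. Otherwise $\|\nabla F(x)\|\ge c\|x-v\|$, where $v_j$ is the element of $\{0,\pm8\}$
nearest to $y_j$. Since $|y_T|<\frac14$, we have $v\in\mathcal V$. Since
$x\notin\mathcal Z_v$, we have $\|x-v\|\ge\frac32$.

\emph{Case 3: $x=v+z\in\mathcal Z_v$ and $\|z\|\ge\rho$.} Put $i=i(v)$ and
$z=yu_i+z_\perp$. Each $y_j$ with $j\ne i$ lies in a quadratic well of $U$. Up to an
additive constant, $F(v+z)$ therefore equals
$G(z)-\eta\chi(\|z\|^2)W_i[z]^q/(\lambda\sqrt n)$, where
\[
G(z)=\omega(\|z\|^2)+V(y)-\chi(\|z_\perp\|^2)D(y)-\eta\chi(\|z\|^2)y^q .
\]
The component of $\nabla G$ orthogonal to $u_i$ is
\[
2\big[\omega'(\|z\|^2)-\chi'(\|z_\perp\|^2)D(y)-\eta\chi'(\|z\|^2)y^q\big]z_\perp .
\]
The bracket is positive for $z\ne0$. Indeed its second term is nonnegative, and its
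third is smaller than $\frac12$ in absolute value and vanishes unless
$\omega'=\frac12$. Any critical point thus lies on the axis $z_\perp=0$, where
$G=g_0-D$. This function has negative derivative on $(0,5]$, and it is even if $q$ is
even. If $q$ is odd, its derivative on $[-2,0)$ is
\[
2y\big[\omega'(y^2)-\eta\chi'(y^2)y^q\big]-\eta q\chi(y^2)y^{q-1}<0 .
\]
Hence $z=0$ is the only critical point of $G$ in the cylinder. The norm
$\|\nabla G\|$ is a continuous function of $(y,\|z_\perp\|)$ that does not depend on
$n$. By compactness, it is at least $c$ when $\|z\|\ge\rho$. The term in $W_i$ has
gradient $O(1/\lambda)$, so $\|\nabla F(x)\|\ge c/2$ when $C_2$ is large.

\emph{Case 4: $x=v+z$ with $v\in\mathcal V$ and $\|z\|<\rho$.} Take $c_0\le\rho$. On
$\|z\|\le3\rho$ we have $F(v+z)=F(v)+\eta P(z)$, where
\[
P(z)=\tfrac12\|z\|^{q'}-y^q-W_i[z]^q/(\lambda\sqrt n).
\]

Suppose first that $q$ is even, so that $P$ is homogeneous of degree $q$. On the unit
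sphere, its first two terms have the gradient $q(\frac12z-y^{q-1}u_i)$. This never
vanishes, and its norm depends only on $y$. For large $\lambda$, it follows that
\[
\|\nabla P(z)\|\ge c\|z\|^{q-1},\qquad|P(z)|\le\|z\|^q,\qquad P(u_i)\le-\tfrac14 .
\]
If $\|z\|\le\delta/8$, moving to $\frac12\delta u_i$ lowers $P$ by at least
$\frac14(\delta/2)^q-(\delta/8)^q\ge c\delta^q$. If $\|z\|>\delta/8$, take a steepest
descent step whose length is a small multiple of $\delta$. Since
$\|\nabla^2P\|\le C\|z\|^{q-2}$ along it, $P$ decreases by at least
$c\|z\|^{q-1}\delta\ge c\delta^q$.

Suppose now that $q$ is odd. For $\tau\in[0,\delta/2]$, let $y(\tau)=y+\tau$ and shrink
$z_\perp$ to the length $w(\tau)=\max[\|z_\perp\|-\tau,0]$. The displacement is at most
$\delta$, and
\[
\frac d{d\tau}\tfrac12\|z(\tau)\|^{q+1}
=\frac{q+1}2\,\|z(\tau)\|^{q-1}\big(y(\tau)-w(\tau)\big).
\]
This is nonpositive unless $y(\tau)>w(\tau)$, in which case
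$\|z(\tau)\|\le\sqrt2\,y(\tau)$. For small $\rho$, it is therefore at most
$\frac q2y(\tau)^{q-1}$. The first two terms of $P$ thus decrease by at least
$\frac12[(y+\delta/2)^q-y^q]\ge(\delta/4)^q$. The third changes by at most
$C\delta/\lambda$, which is at most $\frac12(\delta/4)^q$ when
$\lambda\delta^{q-1}\ge C_2$.
\end{proof}

\end{document}
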